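\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{\mathbf{dist}}
\DeclareMathOperator{\proj}{\mathbf{proj}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Feasibility Polishing: A Short Proof of Convergence\\ to a Nearby Feasible Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for feasibility polishing, a technique used in the linear programming (LP) solver PDLP. The theorem, due to Applegate, D\'iaz, Hinder, Lu, Lubin, O'Donoghue, and Schudy, concerns the restarted primal-dual hybrid gradient (PDHG) method with zero objective. It says that the method approaches the feasible set at a linear rate and stays near its starting point. We obtain both conclusions from one inequality, which is checked by expanding two squares.

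Compared with the original argument, ours uses no duality gap, no change of norm, and no prior convergence result for PDHG. It also gives a stronger statement: two constants that exceed $12$, and diverge as the step size approaches its upper limit, become $4$ and $2$.
\end{abstract}

\section{Introduction}

First-order methods can handle linear programs that are too large for matrix factorization. Their weak point is accuracy, and a nearly optimal solution is of limited use if it violates the constraints. The solver PDLP \cite{pdlp}, which is built on PDHG \cite{cp11}, addresses this with \emph{feasibility polishing}. Given an approximate solution, it drops the objective, sets the dual vector to zero, and runs restarted PDHG. This is useful if feasibility is reached quickly and at a point close to the given one.

Applegate et al.\ \cite[Theorem~1]{pdlp} prove both properties. Let $X_F=\{x\ge 0: Ax=b\}$ be nonempty, let $H(A)$ be the Hoffman constant of $A$, and let $x^{n,0}$ be the point reached after $n$ restarts. Their theorem assumes that the step size $\eta$ and the restart period $\ell$ satisfy
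\begin{equation}\label{eq:old-hyp}
0<\eta<\frac{1}{\|A\|},\qquad
\ell\ge\left\lceil\frac{2(q+2)}{\eta H(A)}\right\rceil,
\qquad\text{where}\quad q=4\,\frac{1+\eta\|A\|}{1-\eta\|A\|},
\end{equation}
and concludes that, for all $n\ge1$,
\begin{equation}\label{eq:old-concl}
\dist(x^{n,0},X_F)\le 2^{-n}\dist(x^{0,0},X_F),\qquad
\|x^{n,0}-x^{0,0}\|\le 2(q+2)\dist(x^{0,0},X_F).
\end{equation}

Their proof draws on the restart theory of \cite{ahll} for three estimates: an upper bound on the normalized duality gap, a lower bound on it, and a bound on the movement of the iterates. The first and third rest on the ergodic analysis of PDHG \cite{cp16}. That analysis takes place in a norm depending on $A$ and $\eta$, and $q$ is the price of returning to the Euclidean norm. The movements in successive restart periods are then summed as a geometric series.

A feasibility problem allows a more direct route. Up to boundary terms, the dual iterate is the running sum of the constraint residuals. One inequality bounds this sum together with the Euclidean distance from the primal iterate to any feasible point. Since the sum is bounded, the average residual is $O(1/t)$, which gives the rate. Since the distance bound has constant one, it passes through any number of restarts without loss, which gives proximity.

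Relative to \cite{pdlp}, this paper contributes:
\begin{enumerate}
\item A proof that works directly from the update formulas. Its only outside input is the positivity of $H(A)$, which is already needed to state \eqref{eq:old-hyp}.
\item Better constants. The factor $2(q+2)$ becomes $4$ in \eqref{eq:old-hyp} and $2$ in \eqref{eq:old-concl}. The step size $\eta=1/\|A\|$ is allowed, and the proximity bound holds for every restart period.
\end{enumerate}
The potential function in the proof is known from work of Malitsky \cite{malitsky} and of Yu and Neely \cite{yn}, as explained below. What we add is the observation that it replaces the whole chain of estimates above, along with a direct verification for this algorithm.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:proof} contains the entire proof. Appendix~\ref{app:sign} corrects a sign misprint in \cite{pdlp}. Appendix~\ref{app:general}, which the main proof does not use, treats two-sided constraints.

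\subsection{Related literature}

\paragraph{PDHG.}
He and Yuan \cite{hy} interpreted PDHG as a proximal point method in a matrix norm. Lu and Yang \cite{ly} use this view to prove its ergodic duality gap bound in four lines. Their result can stand in for the normalized duality gap in the proof of \eqref{eq:old-concl}. That route still has to set up the proximal point form, extract a residual from the gap, compare norms, and sum the movements over restarts. Our proof has none of these steps.

\paragraph{Dual variables as accumulated residuals.}
The closest work is that of Malitsky \cite{malitsky}, who eliminates the dual variable from PDHG for linearly constrained problems and studies the resulting primal method through a sequence of penalty functions. For a nonnegative starting point and $\eta\|A\|<1$, our inequality \eqref{eq:key} follows from his inequality~(22) after a shift of index. Yu and Neely \cite{yn} bound the average constraint violation of a closely related method by a ``virtual queue.'' Our vector $s^t$ plays the role of that queue, and \eqref{eq:step} is the analogue for equality constraints of their drift estimate \cite[Lemma~5]{yn}. These estimates concern a single run without restarts. We do not invoke either of them.

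\paragraph{Restarts.}
Restarting a sublinearly convergent method under an error bound is a standard way to obtain a linear rate \cite{nng,yl}. For primal-dual methods, progress has been measured by the normalized duality gap \cite{ahll}, by a smoothed gap \cite{fercoq}, and by the fixed-point residual \cite{halpern,pdfp}. Here $\|Ax-b\|$ is enough. The last step of our proof is the usual triangle inequality for Fej\'er monotone sequences \cite[Chapter~5]{bc}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Distances and projections are Euclidean. Projection onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{eq:proj}
\langle \proj_C(v)-v,\ \proj_C(v)-w\rangle\le0\qquad\text{for all } w\in C.
\end{equation}
Section~\ref{sec:proof} needs this only for the nonnegative orthant, where the left side equals $\sum_{i:\,v_i<0}v_iw_i$.

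\paragraph{Linear feasibility.}
Fix a nonzero matrix $A\in\R^{m\times d}$ and a vector $b$ for which $X_F=\{x\ge0:Ax=b\}$ is nonempty. The Hoffman constant $H(A)$ is the largest number such that, for every such $b$,
\begin{equation}\label{eq:hoffman}
H(A)\dist(x,X_F)\le\|Ax-b\|\qquad\text{for all }x\ge0.
\end{equation}
Hoffman's theorem \cite{hoffman} gives $H(A)>0$.

\paragraph{PDHG.}
With zero objective and step size $\eta$, the iteration is
\begin{subequations}\label{eq:pdhg}
\begin{align}
x^{t+1}&=\proj_{\{x\ge0\}}\bigl(x^t+\eta A^\top y^t\bigr),\label{eq:primal}\\
y^{t+1}&=y^t+\eta\bigl(b-A(2x^{t+1}-x^t)\bigr).\label{eq:dual}
\end{align}
\end{subequations}
The average of the primal iterates is $\bar x^t=\frac1t\sum_{i=1}^t x^i$.

\section{Convergence of feasibility polishing}\label{sec:proof}

We first treat a single run of PDHG and then add restarts.

\begin{lemma}\label{lem:run}
Run \eqref{eq:pdhg} with $0<\eta\le1/\|A\|$ from any $x^0\in\R^d$ and from $y^0=\mathbf 0$. Then, for every $x^\star\in X_F$ and $t\ge1$,
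\begin{subequations}
\begin{align}
\|\bar x^t-x^\star\|&\le\|x^0-x^\star\|,\label{eq:near}\\
\|A\bar x^t-b\|&\le\frac{2\|x^0-x^\star\|}{\eta t}.\label{eq:residual}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Put $r^t=\eta(b-Ax^t)=\eta A(x^\star-x^t)$ and $s^t=y^t-r^t$. The dual step reads $y^{t+1}=y^t+2r^{t+1}-r^t$, so $s^t$ accumulates the residuals:
\[
s^{t+1}=s^t+r^{t+1},\qquad s^0=-r^0.
\]
Applying \eqref{eq:proj} to the primal step with $w=x^\star$ gives $\langle x^{t+1}-x^t,\,x^{t+1}-x^\star\rangle\le-\langle y^t,r^{t+1}\rangle$. Expanding squares, we therefore have
\begin{equation}\label{eq:squares}
\begin{aligned}
\|x^{t+1}-x^\star\|^2-\|x^t-x^\star\|^2&\le-2\langle y^t,r^{t+1}\rangle-\|x^{t+1}-x^t\|^2,\\
\|s^t+r^{t+1}\|^2-\|s^t\|^2&=\phantom{-}2\langle y^t,r^{t+1}\rangle+\|r^{t+1}-r^t\|^2-\|r^t\|^2.
\end{aligned}
\end{equation}
Since $\eta\|A\|\le1$, we have $\|r^{t+1}-r^t\|\le\|x^{t+1}-x^t\|$. Adding the two lines yields
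\begin{equation}\label{eq:step}
\|x^{t+1}-x^\star\|^2+\|s^{t+1}\|^2\le\|x^t-x^\star\|^2+\|s^t\|^2-\|r^t\|^2.
\end{equation}
The last two terms cancel at $t=0$. Hence, for all $t\ge1$,
\begin{equation}\label{eq:key}
\|x^t-x^\star\|^2+\|s^t\|^2\le\|x^0-x^\star\|^2.
\end{equation}
Thus every iterate lies in the ball of radius $\|x^0-x^\star\|$ about $x^\star$, and so does their average. This is \eqref{eq:near}. Finally, $\eta t\,(b-A\bar x^t)=\sum_{i=1}^t r^i=s^t+r^0$, and both $s^t$ and $r^0$ have norm at most $\|x^0-x^\star\|$. This is \eqref{eq:residual}.
\end{proof}

\begin{algorithm}[H]
\textbf{Input:} a point $x^{0,0}\in\R^d$, a step size $\eta>0$, and an integer period $\ell\ge1$\;
\For{$n=0,1,2,\dots$}{
run $\ell$ steps of \eqref{eq:pdhg} from $(x^{n,0},\mathbf 0)$, with primal iterates $x^{n,1},\dots,x^{n,\ell}$\;
$x^{n+1,0}\gets\frac1\ell\sum_{i=1}^{\ell}x^{n,i}$\;
}
\caption{Feasibility polishing with a fixed restart period \cite[Algorithm~5]{pdlp}}
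\label{alg:polish}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $0<\eta\le1/\|A\|$ and $\ell\ge 4/(\eta H(A))$, then Algorithm~\ref{alg:polish} satisfies, for all $n\ge1$,
\begin{subequations}
\begin{align}
\dist(x^{n,0},X_F)&\le2^{-n}\dist(x^{0,0},X_F),\label{eq:rate}\\
\|x^{n,0}-x^{0,0}\|&\le2\dist(x^{0,0},X_F).\label{eq:proximity}
\end{align}
\end{subequations}
Moreover, \eqref{eq:proximity} holds for every $\ell\ge1$.
\end{theorem}

\begin{proof}
The point $x^{n+1,0}$ is nonnegative. Combine \eqref{eq:hoffman} with \eqref{eq:residual} for $x^\star=\proj_{X_F}(x^{n,0})$ to get
\[
\dist(x^{n+1,0},X_F)\le\frac{\|Ax^{n+1,0}-b\|}{H(A)}\le\frac{2\dist(x^{n,0},X_F)}{\eta\ell H(A)}\le\frac12\dist(x^{n,0},X_F),
\]
which proves \eqref{eq:rate}. Next, use \eqref{eq:near} in every period with the same point $x^\star=\proj_{X_F}(x^{0,0})$. This gives $\|x^{n,0}-x^\star\|\le\|x^{0,0}-x^\star\|=\dist(x^{0,0},X_F)$, and \eqref{eq:proximity} follows from the triangle inequality.
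\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{pdlp}. Indeed, $2(q+2)>12$, so \eqref{eq:old-hyp} implies our hypotheses and our conclusions imply \eqref{eq:old-concl}. At $\eta=1/(2\|A\|)$, for instance, the required period drops from $\lceil56\|A\|/H(A)\rceil$ to $\lceil8\|A\|/H(A)\rceil$, and the proximity factor drops from $28$ to $2$.

Applying \eqref{eq:proximity} from the $n$th restart onward gives $\|x^{k,0}-x^{n,0}\|\le2^{1-n}\dist(x^{0,0},X_F)$ for $k\ge n$. The restart points therefore converge to some $x^\infty\in X_F$. If $x^{0,0}\ge0$ and $c$ is the objective vector of the original LP, then polishing changes the objective value by at most
\[
|c^\top x^\infty-c^\top x^{0,0}|\le 2\|c\|\dist(x^{0,0},X_F)\le\frac{2\|c\|\,\|Ax^{0,0}-b\|}{H(A)}.
\]

\section{Conclusion}

The two guarantees for feasibility polishing correspond to the two terms on the left of \eqref{eq:key}. The first keeps the iterates near the starting point, and the second drives the average residual to zero. Like the original theorem, Theorem~\ref{thm:main} assumes a fixed step size and restart period. It does not cover the adaptive step sizes and primal weights of the PDLP software.

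\appendix

\section{Derivation of Equation~(\ref{eq:dual})}\label{app:sign}

For constraints $Ax\in S=[\ell_c,u_c]$ and equal primal and dual step sizes, the dual step of PDHG in \cite[Equation~(3b)]{pdlp} can be written as
\begin{equation}\label{eq:general-dual}
y^{t+1}=\eta\bigl(\proj_S(v^{t+1})-v^{t+1}\bigr),\qquad\text{where}\quad v^{t+1}=A(2x^{t+1}-x^t)-y^t/\eta.
\end{equation}
Taking $S=\{b\}$ gives \eqref{eq:dual}.

Appendix~C of \cite{pdlp} restates this special case with the opposite sign in front of $\eta$. That is a misprint, and the theorem would be false with it. To see this, take $A=1$, $b=0$, and $x^{0,0}=1$. Under the misprinted update, $x^t\ge1$ and $y^t\ge0$ imply $x^{t+1}\ge x^t$ and $y^{t+1}\ge y^t$. Hence $x^{n,0}\ge1$ for all $n$, although $X_F=\{0\}$.

\section{Two-sided constraints}\label{app:general}

It is remarked in \cite{pdlp}, without proof, that the analysis extends to the LP format used by the solver. We verify this for primal polishing, with the constants of Theorem~\ref{thm:main}. Let $\mathcal X$ and $S$ be boxes, possibly unbounded, such that $X_F=\{x\in\mathcal X:Ax\in S\}$ is nonempty. The primal step now projects onto $\mathcal X$, and the dual step is \eqref{eq:general-dual}.

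Fix $x^\star\in X_F$, set $b=Ax^\star$, and define $r^t$ and $s^t$ as in the proof of Lemma~\ref{lem:run}. The relations \eqref{eq:squares} do not use the dual step, so we still have
\begin{equation}\label{eq:general-step}
\|x^{t+1}-x^\star\|^2+\|s^t+r^{t+1}\|^2\le E^t:=\|x^t-x^\star\|^2+\|s^t\|^2-\|r^t\|^2.
\end{equation}
Put $e=\eta(\proj_S(v^{t+1})-b)$. Then $s^{t+1}=s^t+r^{t+1}+e$, and $\langle y^{t+1},e\rangle\le0$ by \eqref{eq:proj}. Therefore
\[
\|s^t+r^{t+1}\|^2=\|s^{t+1}\|^2-2\langle y^{t+1},e\rangle+\|r^{t+1}+e\|^2-\|r^{t+1}\|^2\ge\|s^{t+1}\|^2-\|r^{t+1}\|^2.
\]
With \eqref{eq:general-step}, this gives $E^{t+1}\le E^t\le\dots\le E^0=\|x^0-x^\star\|^2$. Since $\|x^{t+1}-x^\star\|^2\le E^t$, we recover \eqref{eq:near}. Since $\|r^t\|\le\|x^t-x^\star\|$, we also have $\|s^t\|^2\le E^t$. Finally, $s^t-s^0=\eta\sum_{i=1}^t(\proj_S(v^i)-Ax^i)$ and $S$ is convex, so
\[
\dist(A\bar x^t,S)\le\frac{\|s^t-s^0\|}{\eta t}\le\frac{2\|x^0-x^\star\|}{\eta t}.
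\]
This replaces \eqref{eq:residual}. Hoffman's theorem provides $H>0$ such that $H\dist(x,X_F)\le\dist(Ax,S)$ for all $x\in\mathcal X$. The proof of Theorem~\ref{thm:main} now applies with $H$ in place of $H(A)$ and $\dist(Ax,S)$ in place of $\|Ax-b\|$.

\end{document}
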